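# Depth of Binding Propagation in Guarded Guess-and-Check Queries with Strong and Weak Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Magic-Set technique is applied to a disjunctive program with constraints, the bindings of the goal may spread over a whole connected component of the database. This paper asks how far they need to spread for the answer to be correct on every consistent database. The programs considered make unary guesses and check them by strong and weak constraints, each guarded by one base atom. Weak constraints have one priority level, and take arbitrary non-negative integer weights from the data.

The main result is a dichotomy. If the program offers $k$ alternatives for each constant, then either $2k(k-1)$ rounds of propagation always suffice, or the number of rounds required is linear in the size of the database. Deciding whether the first case holds is NEXPTIME-complete, and NP-complete for programs with one guess rule and bounded arity. If databases are instead plain sets of facts of weight one, the same problem is undecidable, and both logarithmic and square-root growth occur.

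## 1 Introduction

In disjunctive Datalog, a search problem is usually written as a set of disjunctive rules which generate candidates, together with *strong* constraints which discard some of them. Optimization problems also use *weak* constraints, whose violations are minimized (Buccafurri et al., 2000). A bound query asks about only a few constants, and the Magic-Set technique (Bancilhon et al., 1986) exploits this by restricting the computation to the data reached from those constants.

The technique was extended to disjunctive programs with strong constraints in (Greco et al., 2004), by letting a binding pass from each derived atom of a constraint to the others. For graph coloring, the resulting magic rules are recursive and collect the whole connected component of the query. Accordingly, the experiments of that paper on graph problems use inputs with several components. Its authors also observe that, with weak constraints, a rewriting optimizes locally rather than globally, and they leave this case for later work.

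This paper investigates what can be saved *inside* a component. Suppose that propagation is stopped after $r$ rounds, and that the program is solved optimally on the facts reached. How large must $r$ be for the local answer to be the global one? The least such $r$, as a function of the size of the database, is called the *depth* of the query. Only consistent databases are considered, since an inconsistency can lie anywhere and no binding need reach it (Greco et al., 2004, Lemma 3).

### 1.1 Contributions

All results concern the *guarded* queries of Definition 1, in which guesses are unary and each constraint has one base atom containing all its variables. They hold under both possible and certain semantics.

- For databases whose facts carry arbitrary non-negative integer weights, the depth is either at most $2k(k-1)$ or $\Theta(n)$ (Theorem 1). Here $k$ is the number of alternatives for a constant and $n$ is the size of the database. In the first case the magic rules can be made nonrecursive.
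- For such databases, boundedness of the depth is NEXPTIME-complete. It is NP-complete for one guess rule and bounded arity (Theorem 2). Both lower bounds hold without weak constraints, so optimization does not make the test harder.
- For databases in which every fact has weight one, boundedness is undecidable, and the depths $\Theta(\log n)$ and $\Theta(\sqrt n)$ occur (Theorem 3).

### 1.2 Related Work

#### 1.2.1 Rewriting Techniques

Magic-Set rewritings have since been proved correct for programs with unstratified negation (Faber et al., 2007), for disjunctive programs with stratified negation (Alviano et al., 2012) and for super-coherent programs (Alviano & Faber, 2011). These works identify data which suffice to answer a query. They do not classify the distance at which data cease to matter.

First-order rewritability is decidable for monadic disjunctive Datalog without weak constraints; see (Bienvenu et al., 2014) for a fragment and (Feier et al., 2019) for the general case. Bounded depth is a different property, since a query of depth one can be NP-hard (Example 2).

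#### 1.2.2 Long-Range Effects in Constraint Satisfaction

The closest results concern strong constraints alone. In (Larose et al., 2007), the constraint satisfaction problems whose minimal unsatisfiable instances have bounded diameter are characterized, and recognizing them is proved NP-complete. The possibility of combining solutions on distant regions is characterized by dismantlability in (Brightwell & Winkler, 2000; Briceño et al., 2021). Recently, (Wang & Yoshida, 2026) obtained a constant-versus-linear dichotomy for the average sensitivity of algorithms solving Boolean problems. Dismantlability is applied to valued constraints in (Mezei et al., 2020), for the purpose of approximating the optimum.

The present results concern exact optima, and classify each goal separately. Three ideas are borrowed. The layered copies of the square of the domain come from (Larose et al., 2007). Lemma 4 is a semigroup form of the dismantling argument, which goes back to (Stong, 1966). An instance whose optimal solutions are the operations preserving optimality, as in Lemma 5, is a device of the algebraic theory of valued constraints (Cohen et al., 2013; Kozik & Ochremiak, 2015). The main new steps are Propositions 1 and 2.

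### 1.3 Plan of the Paper

Section 2 defines guarded queries and their depth; Section 3 shows how two models can be spliced; Section 4 proves the dichotomy; Section 5 gives the complexity of deciding it; Section 6 treats unit weights; Section 7 concludes.

## 2 Preliminaries

### 2.1 Guarded Guess-and-Check Queries

*Definition 1*
A *guarded query* $Q$ consists of a goal predicate $g$ of arity $m\ge1$ and a program made of:

1. *guess rules* $p_1(X)\vee\dots\vee p_j(X)\leftarrow node(X)$, where each guessed predicate occurs in exactly one guess rule;
2. *strong constraints* $\leftarrow e(X_1,\dots,X_a),L$ and *weak constraints* $\Leftarrow e(X_1,\dots,X_a),L$, where $e$ is a base predicate and $a\ge1$;
3. *goal rules* $g(X_1,\dots,X_m)\leftarrow node(X_1),\dots,node(X_m),L$.

The variables $X_i$ are distinct, and $L$ is a conjunction of positive or negative literals over these variables and the guessed predicates. Weak constraints may be repeated. □

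A *database* $D$ consists of a finite set of constants, called *nodes*, a set of base facts over them, and a *weight* in $\mathbb N=\{0,1,\dots\}$ for each fact. The built-in predicate $node$ holds for all nodes. The *binding* $\bar c$ of the goal is an $m$-tuple of nodes, not necessarily distinct, and is regarded as part of $D$. A fact of weight $w$ contributes $\max(1,w)$ to the *size* of $D$.

A violated instance of a weak constraint costs the weight of its base fact. A fact of weight zero, called *weightless*, is still subject to the strong constraints. The database is *consistent* if some stable model satisfies the strong constraints. In that case, $Q(D)$ is true if $g(\bar c)$ belongs to such a model of minimum cost. This is the possible semantics.

A *type* is a choice of one predicate from each guess rule. Let $A$ be the set of types and let $k=|A|$. It is assumed that $k\ge2$, as otherwise the answer is constant. The stable models of the guess and goal rules correspond to the *assignments* $s$ of types to nodes.

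Each base predicate $e$ of arity $a$ has a *table* $\varphi_e:A^a\to\mathbb N\cup\{\infty\}$. Its value is $\infty$ if a strong constraint is violated, and the number of violated weak constraints otherwise. With the convention $0\cdot\infty=\infty$,

$$cost_D(s)=\sum_{e(\bar x)\in D} weight(e(\bar x))\cdot\varphi_e(s(\bar x)).$$

An assignment is *feasible* if its cost is finite, and *optimal* if it is feasible and of minimum cost. The goal rules define a set $G\subseteq A^m$, and $s$ *satisfies the goal* if $s(\bar c)\in G$. A *witness* for $D$ is an optimal assignment which satisfies the goal if $Q(D)$ is true.

Any tables and any $G$ can be obtained from a program with one guess rule. The certain answer for $G$ is the negation of the possible answer for $A^m\setminus G$, so only the possible semantics is discussed below.

### 2.2 Truncated Magic-Set Rewriting

Two nodes are adjacent if they occur in a common fact. Let $dist(x)\in\mathbb N\cup\{\infty\}$ be the distance from $x$ to the nearest node of the binding. Let $D[r]$ be obtained from $D$ by keeping only the facts all of whose nodes are at distance at most $r$. Note that a fact outside $D[r]$ has all its nodes at distance at least $r$.

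The value $Q(D[r])$ is computed by a rewriting with nonrecursive magic rules. For $0\le i<r$, every base predicate $e$ and all positions $j,j'$, these rules are

$$\begin{array}{l}
magic_0(c_j).\\
magic_{i+1}(X)\leftarrow magic_i(X).\\
magic_{i+1}(X_{j'})\leftarrow magic_i(X_j),\ e(X_1,\dots,X_a).
\end{array}$$

The atom $magic_r(X)$ is then added to each original body, for each of its variables $X$.

*Definition 2*
The *depth* $\delta_Q(n)$ is the least $r$ such that $Q(D[r])=Q(D)$ for every consistent $D$ of size at most $n$. □

*Example 1*
The following program places jobs in three time slots.

$$\begin{array}{l}
early(X)\vee mid(X)\vee late(X)\leftarrow node(X).\\
\leftarrow before(X,Y),\ late(X).\\
\leftarrow before(X,Y),\ early(Y).\\
\leftarrow before(X,Y),\ mid(X),\ mid(Y).\\
\Leftarrow urgent(X),\ \neg early(X).\\
\Leftarrow urgent(X),\ late(X).\\
g(X)\leftarrow node(X),\ mid(X).
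\end{array}$$

A feasible schedule is optimal exactly when every job of positive urgency takes its earliest possible slot. Hence $g(c)$ is true if, and only if, three conditions hold: $c$ neither starts nor ends a chain of three jobs; $c$ has a predecessor if its urgency is positive; and every successor of $c$ of positive urgency ends a chain of three jobs. The depth is therefore at most 3.

Now add $\Leftarrow lazy(X),early(X)$. Take a path of $before$-facts with alternating directions, whose sources are lazy and whose targets are urgent, all with weight one. The optimal choices for $mid$ are the maximum independent sets of the path. The second job belongs to such a set exactly when the number of jobs is even, so the depth becomes linear. □

*Example 2*
Let the types be $hub$, $free$ and three colors. Strong constraints require every $spoke$-successor of a hub to have a color, and forbid an $edge$ between nodes of the same color. If $spoke(c,c)$ is absent, $c$ can be a hub exactly when its successors induce a 3-colorable graph. This query has depth one and is NP-hard to evaluate. □

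A *layering* of $D$ maps its nodes to $\mathbb N$ so that the binding lies in layer 0 and every fact lies within two consecutive layers. An example is $\min(dist(x),h)$, for any $h$.

*Lemma 1*
(a) The function $\delta_Q$ is nondecreasing, and $\delta_Q(n)\le n$.
(b) Suppose that two consistent layered databases of size at most $n$ have the same binding, and the same weighted facts within layers $0,\dots,r$. If their answers differ, then $\delta_Q(n)>r$.

**Proof.** (a) Monotonicity is immediate. If $D$ has size at most $n$, then $D[n]$ consists of the components meeting the binding. The other components are consistent and are optimized independently.

(b) The layer of a node is at most its distance. Hence, for every $r'\le r$, the two databases have the same part $D[r']$, and its answer is wrong for one of them. □

The *sum* $D+D'$ contains the facts of both databases, with weights added. The *image* $\eta(D)$ under a map $\eta$ of nodes is obtained by renaming the facts and the binding, and adding the weights of facts which become equal.

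*Lemma 2*
Let $Z$ be the sum of $\eta(D)$ and some weightless facts, possibly on further nodes. Let $s$ be feasible for $Z$. Then $s\circ\eta$ is feasible for $D$ and has the same cost. If $s\circ\eta$ is a witness for $D$, then $s$ is a witness for $Z$ and $Q(Z)=Q(D)$.

**Proof.** The first claim follows from the definition of cost. If $s\circ\eta$ is optimal, the two databases therefore have the same minimum cost. So $s$ is optimal, and every optimal assignment of $Z$ yields one of $D$ with the same values on the binding. Thus $Q(Z)$ implies $Q(D)$, and the converse is shown by $s$. □

## 3 Splicing of Models

This section studies how one assignment can be changed gradually, layer by layer, into an assignment determined by a second one. Throughout the paper,

$$\ell=k(k-1).$$

An *operation* is a map $u:A^2\to A$. It is applied pointwise to tuples and to assignments. The projections are $\pi_1$ and $\pi_2$. An operation is *blind* if it does not depend on its first argument.

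Operations are multiplied by the rule $(uv)(a,b)=u(v(a,b),b)$. For each fixed $b$, this is composition of maps from $A$ to $A$. Hence $\pi_1$ is the identity, a product with a blind factor is blind, and $u^{k!}$ is always idempotent.

*Definition 3*
The relation $u\sim_F v$ holds if, for every database, all feasible assignments $s,t$ and every set $X$ of nodes, the assignment equal to $u(s,t)$ on $X$ and to $v(s,t)$ elsewhere is feasible. The relation $u\sim_O v$ is defined in the same way, with both occurrences of "feasible" replaced by "optimal". □

In the rest of this section, $\sim$ is either of these relations. Clearly $\pi_1\sim\pi_1$ and $\pi_2\sim\pi_2$. Also, $u\sim v$ implies $u\sim u$ and $v\sim v$. Applying the definition twice, with the same $t$ and $X$, gives

$$u\sim v\ \text{ and }\ u'\sim v'\quad\Longrightarrow\quad uu'\sim vv'. \tag{1}$$

A *walk* of length $h\ge1$ is a sequence $u_0\sim u_1\sim\dots\sim u_h$. It is a *contraction* of $u_0$ if $u_h$ is blind, and then $u_0$ is *contractible*. A walk can be lengthened by repeating its last element. By (1), a product of contractible operations is contractible.

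*Lemma 3*
Let $\lambda$ be a layering of $D$ with values in $\{0,\dots,h\}$, let $u_0,\dots,u_h$ be operations, and let

$$\sigma(x)=u_{\lambda(x)}(s(x),t(x)).$$

If the $u_i$ form an $F$-walk and $s,t$ are feasible, then $\sigma$ is feasible. If they form an $O$-walk and $s,t$ are optimal, then $\sigma$ is optimal.

**Proof.** Let $s_i=u_i(s,t)$. For $1\le i\le h$, let $\sigma_i$ equal $s_{i-1}$ on the layers below $i$, and $s_i$ on the others. All these assignments are feasible (resp. optimal).

Consider a fact within layers $j-1$ and $j$. On its nodes, $\sigma_j$ agrees with $\sigma$, which proves feasibility. On the same nodes, $\sigma_i$ agrees with $s_i$ for $i<j$, and with $s_{i-1}$ for $i>j$. Summing over all facts,

$$cost_D(\sigma)=\sum_{i=1}^{h}cost_D(\sigma_i)-\sum_{i=1}^{h-1}cost_D(s_i).$$

In the second case every term on the right is the minimum cost, so $\sigma$ is optimal. □

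*Lemma 4*
Every idempotent contractible operation has a contraction of length $\ell$.

**Proof.** Let $rank(u)=\sum_{b\in A}|u(A,b)|$. The rank lies between $k$ and $k^2$, and equals $k$ exactly for blind operations. It therefore suffices to show the following: if $u$ is idempotent, contractible and not blind, then $u\sim u'$ for some idempotent contractible $u'$ of smaller rank.

Let $u=u_0\sim\dots\sim u_h$ be a contraction and put $v_i=uu_iu$. By (1), the $v_i$ also form a contraction of $u$. Moreover, $v_i(A,b)\subseteq u(A,b)$ for all $b$. Let $i\ge1$ be the first index with $rank(v_i)<rank(u)$; it exists because $v_h$ is blind.

Then $v_{i-1}(A,b)=u(A,b)$ for all $b$. Since $v_{i-1}=v_{i-1}u$, the map $v_{i-1}(\cdot,b)$ permutes $u(A,b)$. Consequently $v_{i-1}^{k!}=u$, and (1) gives

$$u=v_{i-1}^{k!}\sim v_i^{k!}\sim\dots\sim v_h^{k!}.$$

The last operation is blind, so $u'=v_i^{k!}$ is as required. □

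An assignment on the nodes $\{0,\dots,h\}\times A^2$ is the same thing as a sequence of operations $(u_0,\dots,u_h)$. The constant sequences of projections are again written $\pi_1$ and $\pi_2$.

*Lemma 5*
There is a set $B$ of weighted facts over $\{0,1\}\times A^2$ whose optimal assignments are exactly the pairs $(u,v)$ with $u\sim v$. For $\sim_F$, it can be chosen weightless.

**Proof.** For each pair with $u\not\sim v$, choose $D,s,t,X$ violating Definition 3. For $\sim_F$, set all weights of $D$ to zero, so that feasibility and optimality coincide. Take the image of $D$ under $x\mapsto(i,s(x),t(x))$, where $i=0$ on $X$ and $i=1$ elsewhere. In this image $\pi_1$ and $\pi_2$ are optimal, whereas $(u,v)$ is not.

Let $B$ be the sum of these finitely many images. The projections are optimal for every summand. Hence the optimal assignments of $B$ are those which are optimal for every summand, and this excludes all unrelated pairs. A related pair is optimal by Definition 3, applied to $B$, $\pi_1$, $\pi_2$ and layer 0. □

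*Definition 4*
For $h\ge1$, the *tail* $T_h$ has nodes $\{0,\dots,h\}\times A^2$. It is the sum of $h$ copies of $B$, the $i$-th placed on layers $i-1$ and $i$. The *closed tail* $T'_h$ is its image under the identification of $(h,a,b)$ with $(h,a',b)$, for all $a,a',b$. □

In both tails, $\pi_2$ is optimal for every copy of $B$. Therefore the optimal assignments of $T_h$ are the walks of length $h$, and those of $T'_h$ are the contractions of length $h$.

## 4 Binding Propagation over Weighted Databases

In Lemmas 6 and 7 and Propositions 1 and 2, it is assumed that

$$\delta_Q(n)\ \text{is not}\ \Omega(n). \tag{$*$}$$

The assumption enters only through the following lemma.

*Lemma 6*
Assume $(*)$. Let $Z$ be a database on the nodes $\{0\}\times A^2$ for which $\pi_2$ is feasible. For either kind of tail, there is an $h$ such that $Q(Z+T_h)=Q(Z+T'_h)$.

**Proof.** Both databases are consistent, as $\pi_2$ shows. Their sizes are at most $\beta h$ for a constant integer $\beta$, and they coincide within layers $0,\dots,h-1$. If their answers always differed, Lemma 1 would give $\delta_Q(\beta h)\ge h$ for all $h$. By monotonicity, this contradicts $(*)$. □

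### 4.1 Distant Weights

*Lemma 7*
Assume $(*)$. For all $\bar a\in G$ and $\bar b\in A^m$, there is an $O$-contraction $u_0,\dots,u_\ell$ with $u_0(\bar a,\bar b)\in G$.

**Proof.** Let $Z$ have no facts, and let its binding consist of the nodes $(0,a_j,b_j)$. Use the tails for $\sim_O$. In $Z+T_h$, the assignment $\pi_1$ is optimal and satisfies the goal. By Lemma 6, $Q(Z+T'_h)$ is true for some $h$. Thus some $O$-contractible $f$ satisfies $f(\bar a,\bar b)\in G$.

It remains to bound the length. Keeping $\bar b$ fixed, repeat the argument to obtain $\bar a_0=\bar a$ and $\bar a_{i+1}=f_i(\bar a_i,\bar b)\in G$, with each $f_i$ contractible. Choose $i<j$ with $\bar a_i=\bar a_j$, and put

$$v=f_{i-1}\cdots f_0,\qquad w=(f_{j-1}\cdots f_i)^{k!},$$

where $v=\pi_1$ if $i=0$. The operation $w$ is idempotent and contractible, so Lemma 4 gives it a contraction of length $\ell$. Multiplying each element on the right by $v$ gives a contraction of $wv$. Finally, $(wv)(\bar a,\bar b)=w(\bar a_i,\bar b)=\bar a_i\in G$. □

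Lemma 3 needs two assignments which are optimal for the *same* database. They are found by moving the weights to the point where the answer changes.

*Proposition 1*
Assume $(*)$. Let $D$ and $D'$ be consistent databases with the same nodes, facts and binding. If their weights differ only on facts all of whose nodes are at distance at least $\ell$, then $Q(D)=Q(D')$.

**Proof.** Suppose that $Q(D)$ is true and $Q(D')$ is false. The two databases have the same feasible assignments. For $\theta\in[0,1]$, consider the objective $(1-\theta)\,cost_D+\theta\,cost_{D'}$. Each feasible assignment minimizes it on a possibly empty closed interval with rational endpoints. These finitely many intervals cover $[0,1]$.

Let $\theta$ be the largest value at which some minimizer $s$ satisfies the goal. Then $\theta<1$. Some assignment $t$ is a minimizer throughout $[\theta,\theta']$, for a rational $\theta'>\theta$. Multiply the weights at $\theta$ and at $\theta'$ by a common denominator, obtaining databases $Y$ and $N$ respectively. Then $s$ is optimal for $Y$, $t$ is optimal for both, and $Q(N)$ is false.

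Apply Lemma 7 to $s(\bar c)$ and $t(\bar c)$. Then apply Lemma 3 to $Y$, with the layering $\min(dist(x),\ell)$. The resulting assignment $\sigma$ is optimal for $Y$ and satisfies the goal. Since $u_\ell$ is blind, $\sigma$ agrees on layer $\ell$ with $t'=u_\ell(t,t)$. Since $u_\ell\sim_O u_\ell$, the assignment $t'$ is optimal for both $Y$ and $N$.

The weights of $Y$ and $N$ differ only within layer $\ell$. Hence

$$cost_N(\sigma)-cost_Y(\sigma)=cost_N(t')-cost_Y(t').$$

As $cost_Y(\sigma)=cost_Y(t')$, it follows that $\sigma$ is optimal for $N$. This contradicts the falsity of $Q(N)$. □

### 4.2 Distant Facts

A strong constraint cannot be introduced gradually, so the removal of distant facts needs another argument. The idea is to add as many restrictions as possible without changing the answer. After that, one more tail cannot exclude any assignment of the original nodes.

*Proposition 2*
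Assume $(*)$. Let $E$ be a consistent database whose facts of positive weight all belong to $E[\ell]$. Then $Q(E[2\ell])=Q(E)$.

**Proof.** Let $D=E[2\ell]$, regarded as a database on all the nodes of $E$. Let $q$ be a witness for $E$. Call $(Z,\eta)$ an *extension* if:

1. $Z$ is the sum of $\eta(D)$ and weightless facts;
2. $q=\hat q\circ\eta$ for some feasible assignment $\hat q$ of $Z$;
3. $Q(Z)=Q(D)$.

Its *trace* is the set of all $s\circ\eta$ with $s$ feasible for $Z$. The pair $(D,id)$ is an extension, and traces are subsets of a fixed finite set. Choose an extension $(Z,\eta)$ whose trace is minimal under inclusion. Let $\hat p$ be a witness for $Z$, and let $p=\hat p\circ\eta$.

*Step 1: a contractible operation fixes $p$.* Put $\mu(x)=(0,\hat p(x),\hat q(x))$, and use the weightless tails for $\sim_F$. In $\mu(Z)+T_h$, the assignment $\pi_1$ is feasible and $\pi_1\circ\mu=\hat p$. Lemma 2 therefore gives $Q(\mu(Z)+T_h)=Q(Z)$ for all $h$. By Lemma 6, there is an $h$ such that $Z'=\mu(Z)+T'_h$ has the same answer.

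The pair $(Z',\mu\circ\eta)$ is an extension, with $\pi_2$ providing condition 2. By Lemma 2, its trace is contained in that of $(Z,\eta)$. By minimality the traces are equal, so the new trace contains $p$. A feasible assignment of $Z'$ is an $F$-contraction. Hence there is an $F$-contractible $u$ with $u(p,q)=p$.

*Step 2: $p$ can be adapted to $E$.* The idempotent $u^{k!}$ is contractible and also satisfies $u^{k!}(p,q)=p$. Let $v_0,\dots,v_\ell$ be a contraction of it, given by Lemma 4. Apply Lemma 3 to $D,p,q$, with the layering

$$\lambda(x)=\min(\max(dist(x)-\ell,0),\ell).$$

The resulting assignment $\sigma$ is feasible for $D$. At distance at least $2\ell$, it agrees with $v_\ell(q,q)$, which is feasible for $E$. Every fact of $E$ outside $D$ lies in that region, so $\sigma$ is feasible for $E$.

*Step 3: the answers agree.* At distance at most $\ell$, where all positive weights lie, $\sigma$ agrees with $p$. Hence

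$$cost_E(\sigma)=cost_Z(\hat p)\le cost_Z(\hat q)=cost_E(q).$$

Since $q$ is optimal, equality holds. Thus $\sigma$ is optimal for $E$, and $\hat q$ is optimal for $Z$.

If $Q(Z)$ is true, then $\hat p$ satisfies the goal, hence so does $\sigma$, and $Q(E)$ is true. If $Q(E)$ is true, then $q$ satisfies the goal, hence so does $\hat q$, and $Q(Z)$ is true. Therefore $Q(E)=Q(Z)=Q(D)$. □

### 4.3 The Dichotomy

*Theorem 1*
Let $Q$ be a guarded query with $k$ types. Over consistent databases with weights in $\mathbb N$, either $\delta_Q(n)\le 2k(k-1)$ for all $n$, or $\delta_Q(n)=\Theta(n)$.

**Proof.** If $(*)$ fails, the depth is $\Theta(n)$ by Lemma 1(a). Assume $(*)$, and let $D$ be consistent. Let $E$ be obtained from $D$ by setting to zero the weight of every fact outside $D[\ell]$. Then

$$Q(D)=Q(E)=Q(E[2\ell])=Q(D[2\ell]).$$

The middle equality is Proposition 2. The other two are Proposition 1. □

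In the second case there are consistent databases of size at most $n$ which agree up to distance $\Omega(n)$ and have different answers. The lower bound therefore applies to any method which inspects only a neighborhood of the binding, whatever it computes there.

## 5 Deciding Bounded Depth

Theorem 1 reduces boundedness to a question about one fixed distance. This section expresses that question by linear inequalities.

Let $h=2\ell+1$. Consider the base atoms over $\{0,\dots,h\}\times A^2$ which lie within two consecutive layers. Such an atom is *outer* if it lies within layer $h$, and *inner* otherwise. Define two sets of facts, $Y$ and $N$:

- both contain the inner atoms on which $\pi_1$ and $\pi_2$ both have finite table values;
- $Y$ also contains the outer atoms on which $\pi_1$ has a finite value;
- $N$ also contains the outer atoms on which $\pi_2$ has a finite value.

The weights are non-negative unknowns. Inner weights are shared by $Y$ and $N$, and outer weights are separate. Note that feasibility does not depend on the weights.

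For a binding $\bar c$ in layer 0 with $\pi_1(\bar c)\in G$, let $S(\bar c)$ consist of the non-negativity conditions and the inequalities

$$\begin{array}{ll}
cost_Y(s)\ge cost_Y(\pi_1)&\text{for every $s$ feasible for $Y$},\\
cost_N(s)\ge cost_N(\pi_2)+1&\text{for every $s$ feasible for $N$ with $s(\bar c)\in G$}.
\end{array}$$

*Lemma 8*
The depth of $Q$ is unbounded if, and only if, some system $S(\bar c)$ has a solution.

**Proof.** A solvable system has a rational solution, and hence an integer one by scaling. With these weights $Y$ and $N$ are consistent, $Q(Y)$ is true and $Q(N)$ is false. Lemma 1(b) gives $\delta_Q(n)>2\ell$ for some $n$. The depth is then unbounded by Theorem 1.

Conversely, if the depth is unbounded, some consistent $D$ has $Q(D)\ne Q(D[h])$. Of these two databases, let $Y_0$ be the one with a true answer and $N_0$ the other. Let $s$ and $t$ be their respective witnesses, and put

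$$\eta(x)=(\min(dist(x),h),\,s(x),\,t(x)).$$

A fact mapped to an inner atom has a node at distance less than $h$, so it belongs to both databases. Hence the facts of $\eta(Y_0)$ and $\eta(N_0)$ belong to $Y$ and $N$ respectively, and their inner weights agree. Give weight zero to the remaining facts. By Lemma 2, $\pi_1$ is optimal for $Y$ and satisfies the goal, $\pi_2$ is optimal for $N$, and $Q(N)$ is false. Since costs are integers, the system is satisfied. □

The lower bounds use the following problem. Given a set of tiles, horizontal and vertical compatibility relations, a tile $t_0$ and a number $M$, decide whether the $M\times M$ square can be tiled with $t_0$ at the origin. This is NEXPTIME-complete for $M$ in binary, and NP-complete for $M$ in unary (Papadimitriou, 1994, Chapter 20).

*Theorem 2*
Deciding whether a guarded query has bounded depth, over consistent databases with weights in $\mathbb N$, is NEXPTIME-complete. It is NP-complete for queries with one guess rule whose predicates, including the goal, have arity at most a fixed $a\ge2$. Both lower bounds hold without weak constraints.

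**Proof.** *Membership.* By Lemma 8, it must be certified that at most $k^{2m}$ systems are all unsolvable. A predicate of arity $a$ contributes at most $2h(2k^2)^a\le2hk^{3a}$ unknowns. Thus the number of systems and the number $d$ of unknowns are polynomial in the size of the tables, counting $G$ as a table with $k^m$ entries.

By Helly's theorem, an unsolvable finite system of linear inequalities in $d$ unknowns has an unsolvable subsystem of at most $d+1$ inequalities. Guess such a subsystem for each $\bar c$. Apart from the non-negativity conditions, each inequality is described by an assignment, and its membership in the system can be checked in polynomial time. Unsolvability is then checked by linear programming.

The problem is therefore in NP when the tables are given. The tables can be computed in exponential time in general, and in polynomial time in the restricted case.

*Hardness.* It can be assumed that $M\ge2$ and that some pair of tiles is horizontally compatible. The base predicates are $hor$ and $ver$, which are binary, and $origin$, which is unary. Each node guesses a mode (*tile* or *grid*), a tile and a position. The strong constraints state that:

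- adjacent nodes have the same mode;
- in tile mode, $hor$ and $ver$ join compatible tiles, and $origin$ holds only at $t_0$;
- in grid mode, $hor$ and $ver$ join a position of the square to its right and upper neighbor in the square respectively, and $origin$ holds only at $(0,0)$.

The goal states that $c$ is in tile mode.

If a tiling exists, any feasible assignment can be converted to tile mode, by replacing positions with their tiles. The answer is then true on all consistent databases, and the depth is zero.

Suppose that no tiling exists. Take the database describing the square, with its origin marked. Attach to the origin a path of $r$ new $hor$-facts with alternating directions, the first leaving the origin, and let $c$ be its other end. This database $D$ is consistent in grid mode, with the path alternating between $(1,0)$ and $(0,0)$. Its answer is false. On the other hand, $D[r-1]$ is an alternating path, and its answer is true. As $r$ is arbitrary, the depth is unbounded.

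For unary $M$, one guess rule lists all the polynomially many types. For binary $M$, there is a guess rule for the mode, one for the tile, and one for each bit of the position. The conditions $i'=i$, $i'=i+1$ and $i<M$ are conjunctions of polynomially many clauses over the bits, and each clause is expressed by a guarded constraint. □

## 6 Binding Propagation with Unit Weights

In (Greco et al., 2004), a database is a set of facts and each violation counts once. Call a database *unit* if all its weights equal one, and let $\delta^1_Q$ be the depth over consistent unit databases. Lemma 1 remains valid. However, sums and images of unit databases need not be unit, so the proof of Theorem 1 does not apply. This section shows that its conclusion also fails.

All base predicates in this section are unary or binary. Let $e_i(x)$ be the number of $e$-facts whose $i$-th argument is $x$. The essential point is that $e_1(x)\le1$ when $e$ is unary.

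*Definition 5*
A *specification* consists of:

1. a nonempty finite structure $H$, to which the database must have a homomorphism;
2. finitely many *degree conditions* $\sum_{e,i}\alpha_{e,i}\,e_i(x)\ge0$ with integer coefficients, which must hold at every node;
3. a *meeting condition* $(z,\omega,\omega')$, where $z$ is a unary predicate and $\omega,\omega'$ are distinct nonempty words of binary predicates. Whenever $z(x)$ holds, some node must be reachable from $x$ both by a path labelled $\omega$ and by one labelled $\omega'$.

A unit database with one bound constant is *legal* if it is connected and satisfies the specification. Let $R(n)$ be the largest value of $dist(x)$ in a legal database of size at most $n$. □

*Lemma 9*
From a specification one can construct a guarded query $Q$ such that $R(n-1)\le\delta^1_Q(n)\le R(n)+1$ for all $n\ge1$.

**Proof.** Add a unary predicate $bad$, interpreted as empty in $H$. This does not change the legal databases.

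The *accepting* types are the elements of $H$. A *rejecting* type is a set of flags and marks. There is one flag for each degree condition, and one for the meeting condition. The marks are $(\omega,i)$ for $0\le i\le|\omega|$, and likewise for $\omega'$. A type with the meeting flag must contain both initial marks, and no type contains both final marks. The goal states that the type of $c$ is accepting.

For a constant $K$ large enough to make all entries non-negative, $\varphi_e$ is defined as follows.

- A tuple mixing accepting and rejecting types has value $\infty$.
- An accepting tuple has value $K$ if it belongs to the relation $e$ of $H$, and $\infty$ otherwise.
- A rejecting pair has value $\infty$ if its first type contains $(\omega,i)$, the $(i+1)$-th letter of $\omega$ is $e$, and its second type lacks $(\omega,i+1)$. The same applies to $\omega'$.
- Any other rejecting tuple has value $K$ plus the following terms. For each position $i$ and each degree condition flagged at that position, the coefficient $\alpha_{e,i}$ of the condition is added. If $e=z$ and the meeting flag is present, 1 is subtracted.

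Assigning the empty rejecting type everywhere is feasible. So every database is consistent, and only the component of $c$ matters. Suppose that this component has $j$ facts. Its feasible assignments are entirely accepting or entirely rejecting. The accepting ones are the homomorphisms to $H$, and they cost $Kj$.

A rejecting assignment costs $Kj$, plus the left sides of all flagged degree conditions, minus the number of $z$-nodes with the meeting flag. Each such $z$-node violates the meeting condition, since a common endpoint would carry both final marks. Hence, if the degree and meeting conditions hold, no rejecting assignment costs less than $Kj$.

Conversely, if one of these conditions fails at $x$, flag only that condition at $x$. In the case of the meeting condition, place each mark on exactly the nodes reached from $x$ by the corresponding prefix. This assignment is feasible and costs less than $Kj$. Therefore $Q(D)$ is true exactly when the component of $c$ is legal.

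For the upper bound, let $D$ have size at most $n$, and put $r=R(n)+1$. Either $D[r]$ contains the whole component of $c$, or both $D$ and $D[r]$ have a node at distance $r$. In the latter case both answers are false.

For the lower bound, take a legal database of size at most $n-1$ with a node $x$ at distance $R(n-1)$. Adding $bad(x)$ changes the answer, and Lemma 1(b) applies. □

It is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane (Gurevich & Koryakov, 1972).

*Theorem 3*
(a) It is undecidable whether $\delta^1_Q$ is bounded, for a given guarded query $Q$.
(b) There are guarded queries with $\delta^1_Q(n)=\Theta(\sqrt n)$ and with $\delta^1_Q(n)=\Theta(\log n)$.

**Proof.** By Lemma 9, it suffices to prove the corresponding statements about $R$.

(a) Let $H$ be a given nonempty set of tiles, with its compatibility relations $hor$ and $ver$, and with $z$ true everywhere. Take the degree conditions

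$$hor_1=hor_2=ver_1=ver_2=z_1$$

and the meeting condition $(z,\ hor\cdot ver,\ ver\cdot hor)$. In a legal database with at least one fact, all five degrees equal one at every node. So $hor$ and $ver$ are commuting permutations of a finite set. Placing the tile of $hor^i\,ver^j(c)$ at $(i,j)$ gives a doubly periodic tiling.

Conversely, such a tiling makes arbitrarily large toroidal grids legal. Thus $R$ is unbounded if a doubly periodic tiling exists, and zero otherwise.

(b) Let $\kappa\in\{1,2\}$. The structure $H$ has the elements $inner$, $last$, $bridge$ and $leaf$, and the relations

$$\begin{array}{ll}
next=\{inner\}\times\{inner,last\},&from=\{(bridge,inner)\},\\
to=\{bridge\}\times\{inner,last\},&feed=\{(leaf,last)\}.
\end{array}$$

The unary predicate $z$ holds only at $bridge$, and the unary predicate $one$ holds everywhere. The meeting condition is $(z,\ from\cdot next,\ to)$. The degree conditions are

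$$\begin{array}{c}
next_1,\ next_2,\ feed_1\le one_1,\qquad from_1=to_1=z_1,\\
from_2+feed_2\ge\kappa\cdot to_2+next_1.
\end{array}$$

Consider a legal database with a binary fact, and fix its homomorphism to $H$. On the nodes mapped to $inner$ or $last$, the $next$-facts form disjoint paths and cycles. A leaf occurs in exactly one binary fact. A bridge occurs in exactly two, and by the meeting condition they lead to the two ends of a $next$-fact. By connectedness there is a single path or cycle, and every other node is adjacent to it.

Let $n_i$ be the number of bridges along the $i$-th $next$-fact. The source of that fact is mapped to $inner$, so it receives no $feed$-fact. The last degree condition gives $n_i\ge\kappa n_{i-1}+1$, with $n_0=0$ on a path. This excludes a cycle. A path of length $j$ therefore has at least

$$S_j=\sum_{i=1}^{j}(1+\kappa+\dots+\kappa^{i-1})$$

bridges, while all distances are at most $j+2$.

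Conversely, take a path of length $j$ with $n_i=\kappa n_{i-1}+1$, and attach $\kappa n_j$ leaves to its last node. Let $z$ hold at the bridges and $one$ at all nodes. With $c$ the first node of the path, this database is legal, has size $O(S_j)$, and has a node at distance $j$.

Since $S_j=\Theta(j^2)$ for $\kappa=1$ and $S_j=\Theta(2^j)$ for $\kappa=2$, the function $R(n)$ is $\Theta(\sqrt n)$ and $\Theta(\log n)$ respectively. □

## 7 Conclusions

For guarded guess-and-check queries over consistent weighted databases, local and global optimization either give the same answer at distance $2k(k-1)$, or can disagree at linear distance. The alternative can be decided from the program, and the first case yields a rewriting with nonrecursive magic rules. Both the gap and its decidability are lost when all weights are fixed to one.

The dichotomy has not been established for constraints joining several base atoms, for guesses of higher arity, or for several priority levels. It is also left open whether the quadratic bound can be improved.
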